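\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bbF{\mathbb{F}}
\def\bbE{\mathbb{E}}
\def\cA{{\cal A}}
\def\cH{{\cal H}}
\def\cI{{\cal I}}
\def\cR{{\cal R}}
\def\cV{{\cal V}}
\def\ptbd{{\sc ptbd}}
\def\HH{{\rm H}}
\def\T{{\rm T}}
\def\F{{\rm F}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\wt}{wt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\allowdisplaybreaks
\numberwithin{equation}{section}

\title{A Graph Partitioning Approach for\\ Quasi-Optimal Tensor Block-Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

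\begin{document}

\maketitle

\begin{abstract}
Principal tensor block-diagonalization (\ptbd) seeks the best approximation of a tensor by one that is block-diagonal, with prescribed block sizes, in orthonormal bases. Existing iterations are only known to reach stationary points. It is shown that, for any real or complex tensor $B$ with $m\ge3$ modes of dimension at most $n$, the bases can be chosen before the blocks are. A randomized algorithm, which takes polynomial time in exact arithmetic and is not told the number or the sizes of the blocks, computes one unitary matrix per mode. For each block pattern, some grouping of their columns has expected squared error $O(m\log^2n)\,({\rm OPT}+2^{-n}\|B\|_{\F}^2)$, where ${\rm OPT}$ is the global minimum. No gap, rank or noise assumption is made. Finding the grouping is a graph partitioning problem. For fixed $m$, this gives polynomial-time algorithms with factor $O(\log^3n)$ in the same bound if the number of blocks is bounded, or the block sizes are bounded, or the sizes may be exceeded by a factor $6m$. Conversely, graph partitioning reduces to \ptbd\ with a constant loss, and with no such restriction it is NP-hard to achieve any factor.
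\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Let $\bbF$ be $\bbR$ or $\bbC$, and let $0\ne B\in\bbF^{n_1\times\cdots\times n_m}$, where $m\ge3$ and $n:=\max_\ell n_\ell\ge2$. A {\em block pattern\/} $\tau$ is an array of integers $k_{\ell s}\ge1$, for $1\le\ell\le m$ and $1\le s\le t$, such that $\sum_sk_{\ell s}\le n_\ell$. A tuple $P=(P_1,\ldots,P_m)$ is {\em feasible\/} for $\tau$ if each
$$
P_\ell=[P_{\ell1},\ldots,P_{\ell t}],\qquad P_{\ell s}\in\bbF^{n_\ell\times k_{\ell s}},
$$
has orthonormal columns. The {\em principal tensor block-diagonalization\/} (\ptbd) of Li, Wang, and Yang \cite{lwy} maximizes
$$
f(P)=\sum_{s=1}^t\big\|B\times_1P_{1s}^{\HH}\cdots\times_mP_{ms}^{\HH}\big\|_{\F}^2
$$
over feasible tuples. With $\Pi_{\ell s}=P_{\ell s}P_{\ell s}^{\HH}$, this is the same as minimizing the squared error
\begin{equation}\label{eq:err}
\err(P):=\Big\|B-\sum_{s=1}^tB\times_1\Pi_{1s}\cdots\times_m\Pi_{ms}\Big\|_{\F}^2=\|B\|_{\F}^2-f(P).
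\end{equation}
We denote the global minimum by $\err_\tau$.

Two cases are well understood. For a matrix, a single SVD solves the problem for all patterns: one only has to select singular vectors and group them. For $t=1$, the Tucker approximation, a single higher-order SVD (HOSVD) solves it for all patterns within a factor $m$ \cite{ddv}.

Much less is known for $m\ge3$ and $t\ge2$. The NPDo iteration of \cite{lwy} increases $f$ monotonically, and its accumulation points are stationary under a rank condition. For scalar blocks, the convergence of alternating and Jacobi-type methods is studied in \cite{chsa,huye,beg}. None of these results compares the computed error with $\err_\tau$. The approximation algorithm of \cite{yang} concerns scalar blocks and the value of $f$. The recovery theorems of \cite{aghkt,mhg,mss} concern scalar blocks and noise that is small relative to the components. To our knowledge, no polynomial-time algorithm has been shown to come within a polylogarithmic factor of $\err_\tau$ on arbitrary tensors, even for two blocks.

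In this paper we ask whether \ptbd\ has a counterpart of the SVD: bases that depend on $B$ alone and expose whatever block structure $B$ has. Transforming first and permuting afterwards is a known heuristic \cite{tpc}. We prove that it loses only a polylogarithmic factor if the transformation is suitably chosen. Throughout, $0<\delta\le1/2$ is a tolerance and
\begin{equation}\label{eq:L}
L:=m\,\log n\,\log\big(n\log(1/\delta)\big).
\end{equation}
Thus $L=2m\log^2n$ for $\delta=2^{-n}$.

{\bf Contributions.}
\begin{enumerate}[(1)]
\item Algorithm~\ref{alg:main} takes only $B$ and $\delta$. It returns random unitary matrices $U_1,\ldots,U_m$ in time polynomial in $m$, the size of $B$, and $\log(1/\delta)$. For each fixed pattern and feasible $P$, the columns of the $U_\ell$ can be grouped into blocks of exactly the prescribed sizes, with expected squared error
$$
O(L)\,\big(\err(P)+\delta\|B\|_{\F}^2\big).
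$$
The groups also span nearly the same subspaces as the $P_{\ell s}$, in the norm weighted by $B$ (Theorem~\ref{thm:main}).
\item A good grouping can be found by partitioning a graph with at most $mn$ vertices, at the price of a further factor $O(\log(mn))$. For fixed $m$, this takes polynomial time if $t$ is bounded, or the block sizes are bounded, or the sizes may be exceeded by a factor $6m$ (Theorem~\ref{thm:alg}). Except in the last case, the result is feasible for $\tau$, and the NPDo iteration started from it retains the guarantee.
\item Graph partitioning reduces to \ptbd\ with a constant loss (Theorem~\ref{thm:hard}). Hence a constant factor for two blocks would give a constant factor for minimum bisection. For unrestricted patterns and exact sizes, any factor is NP-hard.
\end{enumerate}

The proof has two parts. First, a tree built from the polar factors of the unfoldings of $B$ produces a tight frame whose vectors nearly respect every good block structure. The idea that information recorded in many places behaves classically comes from quantum theory \cite{bph,qira,riedel}. Here there may be only three places, and the tree creates more, as in broadcasting on trees \cite{ekps}. Its nodes are instances of the Petz map \cite{petz}, and its leaves use a linear estimator in the manner of \cite{hkp}.

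Second, the frame is rounded to an orthonormal basis. The closest result is the orthogonalization theorem of de la Salle \cite{dls}, which loses only a constant factor but must be given the grouping. Our rounding does not know the grouping. It uses the determinantal sampler of \cite{hkpv}, and a smoothed form of the splitting into spectral levels used in \cite{vidick}. Both parts are proved in full below.

Section~\ref{sec:round} develops the rounding. Section~\ref{sec:TBD} presents the algorithm and its graph, and section~\ref{sec:analysis} proves the error bound. Section~\ref{sec:part} treats partitioning and hardness, and section~\ref{sec:concl} concludes.

{\bf Notation}.
The mode product $\times_\ell$ is as in \cite{lwy}, and $B_\ell$ is the $\ell$th unfolding of $B$. The symbols $X^{\HH}$, $\overline X$, $X^\dagger$, and $\cR(X)$ denote the conjugate transpose, conjugate, pseudoinverse, and range of $X$, and $[X,Y]=XY-YX$. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. Unitary means orthogonal when $\bbF=\bbR$. We write $\log=\log_2$ and $H_r=1+1/2+\cdots+1/r$. Constants in $O(\cdot)$ are absolute. Running times refer to exact arithmetic, in which a Hermitian eigendecomposition has polynomial cost, and drawing a uniform random number or reading a binary exponent has unit cost.

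\section{Rounding a Tight Frame}\label{sec:round}
A finite family $(x_\omega)_{\omega\in\Omega}$ is a {\em tight frame\/} for a subspace $\cH$ if $\sum_\omega x_\omega x_\omega^{\HH}$ is the projector onto $\cH$. Our frames will be exponentially large. We access them only through a {\em sampler}, which, given $A\succeq0$, draws $x_\omega$ with probability proportional to $x_\omega^{\HH}Ax_\omega$. A {\em labeling\/} is a map $\sigma:\Omega\to\{0,\ldots,t\}$. It defines
\begin{equation}\label{eq:Fs}
F_s=\sum_{\sigma(\omega)=s}x_\omega x_\omega^{\HH},\qquad 0\preceq F_s\preceq I.
\end{equation}
Labelings appear only in the analysis. The basic step is randomly pivoted Gram--Schmidt (PGS) in a space $\cH$ of dimension $r$:
$$
\framebox{\parbox{12cm}{PGS: for $i=1,\ldots,r$, let $R$ project onto the orthogonal complement of $u_1,\ldots,u_{i-1}$ in $\cH$, draw the pivot $\omega_i$ with probability $\|Rx_{\omega_i}\|_2^2/(r-i+1)$, and set $u_i=Rx_{\omega_i}/\|Rx_{\omega_i}\|_2$.}}
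$$
Multiplying the probabilities shows that a set $\{\omega_1,\ldots,\omega_r\}$ is the pivot set with probability $|\det[x_{\omega_1},\ldots,x_{\omega_r}]|^2$, the determinant being taken in an orthonormal basis of $\cH$; see \cite{hkpv}.

\begin{lemma}\label{lm:pgs}
For any labeling, PGS satisfies
$$
\bbE\sum_{i=1}^r\big(1-u_i^{\HH}F_{\sigma(\omega_i)}u_i\big)\le H_r\sum_s\tr(F_s-F_s^2).
$$
\end{lemma}

\begin{proof}
For a projector $R$ onto a subspace of $\cH$, let $e(R)=\tr R-\sum_s\|RF_sR\|_{\F}^2$. Consider the first step, with $u=u_1$, $\omega=\omega_1$, and $q=\sum_s\|F_s\|_{\F}^2/r$. Identify $\cH$ with $\bbF^r$. The choice of probabilities gives
$$
\bbE\sum_s\|F_su\|_2^2=q,\qquad \bbE\,u^{\HH}F_{\sigma(\omega)}u=q.
$$
Thus the first term of the sum has mean $1-q=e(I)/r$. Since $a^2\ge2a-1$,
\begin{align*}
e(I-uu^{\HH})-e(I)&=-1+2\sum_s\|F_su\|_2^2-\sum_s(u^{\HH}F_su)^2\\
&\le2\sum_s\|F_su\|_2^2-2u^{\HH}F_{\sigma(\omega)}u,
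\end{align*}
and the last expression has mean $0$. Each later step is the first step for the tight frame $(Rx_\omega)$ of $\cR(R)$. Hence the mean of $e(R)$ never increases, and the $i$th term has mean at most $e(I)/(r-i+1)$. Finally, $e(I)=\sum_s\tr(F_s-F_s^2)$.
\end{proof}

Lemma~\ref{lm:pgs} treats all directions alike, whereas the singular values of a tensor may vary widely. We therefore need to split the space into scales without damaging the $F_s$. Let $\Theta$ be Hermitian on $\cH$ with eigenvalues $\theta_i\in[0,\pi/2]$.
$$
\framebox{\parbox{12cm}{Split$(\Theta)$: run PGS on the tight frame formed by all $(\sin\Theta)x_\omega$ together with all $(\cos\Theta)x_\omega$. Let $A\subseteq\Omega$ index the pivots of the first kind and $X_A=[x_\omega]_{\omega\in A}$. Return the projector $V$ onto $\{v\in\cH:(\cos\Theta)v\in\cR((\sin\Theta)X_A)\}$.}}
$$

\begin{lemma}\label{lm:split}
We always have $\ker(\cos\Theta)\subseteq\cR(V)\subseteq\cR(\sin\Theta)$. Let $F=F_s$ be as in \eqref{eq:Fs}, with entries $f_{ij}$ in an orthonormal eigenbasis of $\Theta$. Then
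\begin{equation}\label{eq:split}
\bbE\,\|V^\perp FV\|_{\F}^2\le\sum_{i,j}|f_{ij}|^2\sin^2(\theta_i-\theta_j)+\tr\big((\sin\Theta)^2(F-F^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
Identify $\cH$ with $\bbF^r$. The first inclusion is clear. The second holds because $\cos\Theta$ is the identity on $\ker(\sin\Theta)$.

Put $M=(\sin\Theta)^2$ and $K=I-M$, and assume first that $K\succ0$. Let $\Sigma=MK^{-1}$ and $Y_A=\Sigma^{1/2}X_A$. Then $V$ projects onto $\cR(Y_A)$. Summing over the index set $A'$ of the other pivots and using the Cauchy--Binet formula, we get
$$
\Pr(A)=\det K\sum_{A'}\big|\det[Y_A,X_{A'}]\big|^2=\det K\,\det(Y_A^{\HH}Y_A).
$$
Let $U_A$ be an orthonormal basis matrix of $\cR(Y_A)$, let $h(A)$ count the elements of $A$ with label $s$, and define, for real $a$,
$$
\psi_A(a)=\ln\det(U_A^{\HH}e^{aF}U_A)-a\,h(A).
$$
Then $\psi_A(0)=0$ and $\psi_A''(0)=\|V^\perp FV\|_{\F}^2$. The expansion of a determinant in principal minors gives
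$$
\bbE\,e^{\psi_A(a)}=\det K\sum_Ae^{-ah(A)}\det(Y_A^{\HH}e^{aF}Y_A)=\det K\,\det(I+Z(a)),
$$
where $Z(a)=e^{aF}\big(\Sigma+(e^{-a}-1)\Sigma_1\big)$ and $\Sigma_1=\Sigma^{1/2}F\Sigma^{1/2}$.

Take logarithms and differentiate twice at $0$. The left side yields $\bbE\,\psi_A''(0)+{\rm Var}\,\psi_A'(0)$. On the right, at $a=0$,
$$
(I+Z)^{-1}=K,\qquad Z'=F\Sigma-\Sigma_1,\qquad Z''=F^2\Sigma-2F\Sigma_1+\Sigma_1.
$$
Therefore, with $S=(MK)^{1/2}$,
\begin{align*}
\bbE\,\psi_A''(0)&\le\tr(KZ'')-\tr(KZ'KZ')\\
&=\big[\tr(MF^2)-2\tr(KF\Sigma_1)+\tr(MF)\big]-\big[2\tr(MFMF)-2\tr(KFM\Sigma_1)\big]\\
&=\tr\big(M(F-F^2)\big)+2\tr(MFKF)-2\tr(SFSF),
\end{align*}
where we used $K\Sigma_1K=SFS$. The last two terms add up to
$\sum_{i,j}|f_{ij}|^2(\sin\theta_i\cos\theta_j-\cos\theta_i\sin\theta_j)^2$. This proves \eqref{eq:split} for $K\succ0$.

In general, apply the result to $(1-\eta)\Theta$ and let $\eta\downarrow0$. The probability of each pair $(A,A')$ is continuous in $\eta$. If its limit is positive, the pivots form a basis for all small $\eta\ge0$. Then $\cR(V)$ is the kernel of $\cos((1-\eta)\Theta)$ followed by the projector onto $\cR(\sin((1-\eta)\Theta)X_A)^\perp$. This product is continuous in $\eta$ and has constant rank $r-|A|$, so $V$ is continuous too. The other pairs contribute nothing in the limit.
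\end{proof}

Algorithm~\ref{alg:round} combines the two steps. For integers $a$ and $g>0$, it uses the angles
$$
\theta_a(g)=2\arctan\big(\min\{1,\max\{0,2^{-a}g-1\}\}\big),
$$
whose sines and cosines are piecewise rational in $g$.

\begin{algorithm}[t]
\caption{Rounding a tight frame}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE nonzero $G\succeq0$ in $\bbF^{n\times n}$, and a sampler of a tight frame $(x_\omega)$ for $\cH=\cR(G)$;
\ENSURE an orthonormal basis $u_1,\ldots,u_n$ of $\bbF^n$ and weights $w_1,\ldots,w_n\ge0$.
\STATE working in $\cH$, let $V_a={\rm Split}(\theta_a(G))$ for each integer $a$, and $E_a=V_a-V_{a+1}$;
\STATE for each $E_a\ne0$, run PGS on the tight frame $(E_ax_\omega)$ for $\cR(E_a)$, and give the resulting vectors weight $4^a$;
\STATE append an orthonormal basis of $\cH^\perp$ with weight $0$.
\end{algorithmic}
\end{algorithm}

Writing $\one[\cdot]$ for spectral projectors, Lemma~\ref{lm:split} gives
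\begin{equation}\label{eq:nest}
\one[G\ge2^{a+1}]\preceq V_a\preceq\one[G>2^a].
\end{equation}
Hence $V_{a+1}\preceq V_a$, and the $E_a$ are mutually orthogonal projectors that sum to the projector onto $\cH$. Split has to be run only if $G$ has an eigenvalue in $(2^a,2^{a+1})$; otherwise \eqref{eq:nest} determines $V_a$. So the algorithm makes $O(n^2)$ calls to the sampler and polynomially many other operations.

\begin{theorem}\label{thm:round}
Let $D=\sum_iw_iu_iu_i^{\HH}$ be given by Algorithm~\ref{alg:round}.
\begin{enumerate}[{\rm (a)}]
\item Always $G^2/16\preceq D\preceq G^2$.
\item Fix projectors $\Pi_0,\ldots,\Pi_t$ that sum to $I$, and a labeling of the frame. Put
\begin{equation}\label{eq:alpha}
\alpha=\sum_s\tr\big(G\Pi_sG(I-F_s)\big),\qquad\kappa=\sum_s\|\Pi_s^\perp G\Pi_s\|_{\F}^2.
\end{equation}
Give $u_i$ the label $\sigma(i)$ of its pivot, or label $0$ if $w_i=0$. Then
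$$
\bbE\sum_iw_i\|\Pi_{\sigma(i)}^\perp u_i\|_2^2\le128H_n(\alpha+\kappa).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We have $D=\sum_a4^aE_a=\frac34\sum_a4^aV_a$. For $g>0$,
\begin{equation}\label{eq:geom}
\frac34\sum_{2^a<g}4^a\le g^2,\qquad\frac34\sum_{2^{a+1}\le g}4^a\ge\frac{g^2}{16}.
\end{equation}
With \eqref{eq:nest}, this proves item (a).

For item (b), let $\nu=\sum_s\tr(G^2(F_s-F_s^2))\ge0$ and $\chi=\sum_s\|[G,F_s]\|_{\F}^2$. Expanding the squares gives
$$
\sum_s\|F_sG-G\Pi_s\|_{\F}^2=2\alpha-\nu,\qquad\sum_s\|[G,\Pi_s]\|_{\F}^2=2\kappa.
$$
Now $(F_s-\Pi_s)G=(F_sG-G\Pi_s)+[G,\Pi_s]$, and $[F_s,G]$ is this matrix plus $\Pi_sG-GF_s$. Hence
\begin{equation}\label{eq:FPi}
\sum_s\|(F_s-\Pi_s)G\|_{\F}^2\le4(\alpha+\kappa),\qquad\chi\le12\alpha-6\nu+6\kappa.
\end{equation}

Next, $2^a|\theta_a(g)-\theta_a(g')|$ is at most twice the length of the part of $[2^a,2^{a+1}]$ that lies between $g$ and $g'$. Therefore
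$$
\sum_a4^a\sin^2\big(\theta_a(g)-\theta_a(g')\big)\le4(g-g')^2.
$$
Also $\sum_a4^a\sin^2\theta_a(g)\le4g^2/3$ by \eqref{eq:geom}. With $\phi_a=\sum_s\|V_a^\perp F_sV_a\|_{\F}^2$, Lemma~\ref{lm:split} yields
\begin{equation}\label{eq:phi}
\bbE\sum_a4^a\phi_a\le4\chi+\tfrac43\nu.
\end{equation}
The frame $(E_ax_\omega)$ has $E_aF_sE_a$ in place of $F_s$, and
\begin{align*}
\sum_s\tr\big(E_aF_sE_a-(E_aF_sE_a)^2\big)&=\sum_s\Big[\tr\big(E_a(F_s-F_s^2)\big)+\|E_a^\perp F_sE_a\|_{\F}^2\Big]\\
&\le\sum_s\tr\big(E_a(F_s-F_s^2)\big)+\phi_a+\phi_{a+1},
\end{align*}
because $E_a^\perp=V_a^\perp+V_{a+1}$. Apply Lemma~\ref{lm:pgs} conditionally on the $E_a$, and sum with weights $4^a$. By item (a), \eqref{eq:phi}, and \eqref{eq:FPi},
\begin{equation}\label{eq:bands}
\bbE\sum_iw_i\big(1-u_i^{\HH}F_{\sigma(i)}u_i\big)\le H_n\Big[\nu+\tfrac54\big(4\chi+\tfrac43\nu\big)\Big]\le60H_n(\alpha+\kappa).
\end{equation}
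Finally, since $(I-F_s)^2\preceq I-F_s$, every unit vector $u$ satisfies
$$
\|\Pi_s^\perp u\|_2^2\le2(1-u^{\HH}F_su)+2\|(F_s-\Pi_s)u\|_2^2.
$$
Take $u=u_i$ and $s=\sigma(i)$, and sum with weights $w_i$. The first terms are bounded by \eqref{eq:bands}. The second terms total at most $2\sum_s\tr(D(F_s-\Pi_s)^2)\le8(\alpha+\kappa)$, by item (a) and \eqref{eq:FPi}.
\end{proof}

\section{Principal Tensor Block-Diagonalization}\label{sec:TBD}
\subsection{The Frames and the Algorithm}
Write the canonical polar decomposition of each unfolding as
$$
B_\ell=G_\ell W_\ell,\qquad G_\ell=(B_\ell B_\ell^{\HH})^{1/2},\qquad W_\ell=G_\ell^\dagger B_\ell.
$$
Then $R_\ell:=W_\ell W_\ell^{\HH}$ is the projector onto $\cR(G_\ell)$, and $\tr G_\ell^2=\|B\|_{\F}^2$. The columns of $B_\ell$ are indexed by the Kronecker product of the other modes. Let $X^{[j]}$ denote $X$ acting on the factor of mode $j$. For Hermitian $X$ and $j\ne\ell$, the $\ell$th unfolding of $B\times_jX$ is $B_\ell\overline X^{[j]}$. Since $B\times_jR_j=B$,
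\begin{equation}\label{eq:WR}
W_\ell\overline{R_j}^{[j]}=W_\ell.
\end{equation}

Let $\Xi=\{\pm1\}$ if $\bbF=\bbR$, and $\Xi=\{\pm1,\pm{\rm i}\}$ if $\bbF=\bbC$. The {\em base frame\/} of mode $\ell$ is the tight frame for $\bbF^{n_\ell}$ that consists of
\begin{equation}\label{eq:base}
\frac{e_i}{\sqrt{n_\ell}}\quad(1\le i\le n_\ell),\qquad\frac{e_i+\xi e_j}{\sqrt{n_\ell|\Xi|}}\quad(i<j,\ \xi\in\Xi),
\end{equation}
where $e_i$ is the $i$th coordinate vector. The {\em frame of depth $0$\/} consists of the vectors $R_\ell z$, with $z$ in the base frame. For $h\ge1$, the {\em frame of depth $h$\/} of mode $\ell$ consists of all
\begin{equation}\label{eq:rec}
x=W_\ell\bigotimes_{j\ne\ell}\overline{y_j},\qquad\mbox{$y_j$ in the frame of depth $h-1$ of mode $j$}.
\end{equation}
By \eqref{eq:WR} and induction, these are tight frames for $\cR(G_\ell)$. Let $d$ be the least positive even integer such that
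\begin{equation}\label{eq:d}
N:=(m-1)^d\ge64n^2\ln(2n/\delta).
\end{equation}
Then $d=O(\log(n\log(1/\delta)))$ and $N=O(m^2n^2\log(n/\delta))$.

\begin{algorithm}[t]
\caption{Bases for \ptbd\ with an unspecified block pattern}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $B\in\bbF^{n_1\times\cdots\times n_m}$ with $m\ge3$, and $0<\delta\le1/2$;
\ENSURE unitary $U_1,\ldots,U_m$ and the core tensor $C$.
\STATE compute $B_\ell=G_\ell W_\ell$ for $1\le\ell\le m$, and choose $d$ by \eqref{eq:d};
\FOR{$\ell=1,\ldots,m$}
\STATE run Algorithm~\ref{alg:round} on $G_\ell$ and the frame of depth $d$ of mode $\ell$, and let the resulting basis be the columns of $U_\ell$;
\ENDFOR
\RETURN $U_1,\ldots,U_m$ and $C=B\times_1U_1^{\HH}\cdots\times_mU_m^{\HH}$.
\end{algorithmic}
\end{algorithm}

Two comments on Algorithm~\ref{alg:main} are needed.
\begin{enumerate}[(i)]
\item The frames can be sampled without being listed. Write $A$ as a sum of terms $vv^{\HH}$ and choose one with probability proportional to $\|R_\ell v\|_2^2$. For $x$ in \eqref{eq:rec}, $v^{\HH}x$ is the contraction of the $(m-1)$-mode tensor $Z=W_\ell^{\T}\overline v$ with the vectors $y_j^{\HH}$. The mode-$j$ fibers of $Z$ lie in $\cR(G_j)$. By tightness, the marginal probability of any one $y_j$ is proportional to $y_j^{\HH}Z_jZ_j^{\HH}y_j$, where $Z_j$ is the corresponding unfolding of $Z$. Draw it by a call at depth $h-1$, contract $Z$ with it, and continue with the next mode. At depth $0$ the frame is small enough to list.
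\item One sample of depth $d$ thus takes at most $2N$ recursive calls. Hence the running time is polynomial in $m$, $n_1\cdots n_m$, and $\log(1/\delta)$.
\end{enumerate}

\subsection{The Graph of the Core}
Let $\cV=\{(\ell,i):1\le\ell\le m,\ 1\le i\le n_\ell\}$. For $\ell<m$, join $(\ell,i)$ and $(\ell+1,i')$ by an edge whose weight is the sum of $|c_{i_1\cdots i_m}|^2$ over the entries of $C$ with $i_\ell=i$ and $i_{\ell+1}=i'$. Give $(1,i)$ a penalty equal to the same sum over the entries with $i_1=i$. All other vertices have penalty $0$.

For $\sigma:\cV\to\{0,\ldots,t\}$, let $\cut(\sigma)$ be the total weight of the edges whose ends have different labels. Let $\pen(\sigma)$ be the total penalty of the vertices labeled $0$, and put
$$
\cost(\sigma)=\cut(\sigma)+\pen(\sigma).
$$
Define $P^\sigma$ by letting $P^\sigma_{\ell s}$ consist of the columns $i$ of $U_\ell$ with $\sigma(\ell,i)=s$. Columns labeled $0$ are discarded. We call $\sigma$ {\em admissible\/} if $P^\sigma$ is feasible for $\tau$. Every entry of $C$ outside the diagonal blocks is counted at least once in $\cost(\sigma)$, so
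\begin{equation}\label{eq:errcost}
\err(P^\sigma)\le\cost(\sigma).
\end{equation}

\section{Error Analysis}\label{sec:analysis}
Fix a pattern $\tau$ and a feasible $P$. Write $\varepsilon=\err(P)$ and $\Pi_{\ell0}=I-\sum_{s\ge1}\Pi_{\ell s}$. Unless stated otherwise, sums over $s$ now run from $0$ to $t$. Assign to $(s_1,\ldots,s_m)$ the weight $\|B\times_1\Pi_{1s_1}\cdots\times_m\Pi_{ms_m}\|_{\F}^2$, and let $\wt(\cdot)$ denote the total weight of a set of such tuples. The weights sum to $\|B\|_{\F}^2$, and $\varepsilon$ is the weight of the tuples not of the form $(s,\ldots,s)$ with $s\ge1$. Hence, for $j\ne\ell$,
\begin{subequations}\label{eq:wt}
\begin{align}
\tfrac12\sum_s\|B\times_\ell\Pi_{\ell s}-B\times_j\Pi_{js}\|_{\F}^2&=\wt(s_\ell\ne s_j)\le\varepsilon,\label{eq:wt-a}\\
\|\Pi_{\ell0}G_\ell\|_{\F}^2&=\wt(s_\ell=0)\le\varepsilon.\label{eq:wt-b}
\end{align}
\end{subequations}

\subsection{Analysis of the Frames}
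For tuples $X=(X_1,\ldots,X_m)$ of Hermitian matrices, define
$$
(\Phi X)_\ell=\frac1{m-1}\sum_{j\ne\ell}W_\ell\overline{X_j}^{[j]}W_\ell^{\HH},\qquad
\langle X,Y\rangle=\sum_\ell\tr(G_\ell X_\ell G_\ell Y_\ell).
$$
Let $\Pi_s=(\Pi_{1s},\ldots,\Pi_{ms})$ and $\Pi_s^\perp=(\Pi_{1s}^\perp,\ldots,\Pi_{ms}^\perp)$, and put $\kappa_\ell=\sum_s\|\Pi_{\ell s}^\perp G_\ell\Pi_{\ell s}\|_{\F}^2$. The first lemma shows that the error along a path in the tree grows only linearly with its length.

\begin{lemma}\label{lm:path}
We have $\sum_\ell\kappa_\ell\le m\varepsilon$ and $\sum_s\langle\Pi_s,\Phi^d\Pi_s^\perp\rangle\le dm\varepsilon$.
\end{lemma}

\begin{proof}
Since $G_\ell W_\ell=B_\ell$,
\begin{equation}\label{eq:sym}
\langle Y,\Phi X\rangle=\frac1{m-1}\sum_\ell\sum_{j\ne\ell}\langle B\times_\ell Y_\ell\times_jX_j,\,B\rangle_{\F},
\end{equation}
which is symmetric in $X$ and $Y$. On the real vector space of tuples with $X_\ell=R_\ell X_\ell R_\ell$, the form $\langle\cdot,\cdot\rangle$ is an inner product, and $\Phi$ is a self-adjoint operator. It does not increase $\max_\ell\|X_\ell\|_2$, so its eigenvalues $\lambda$ lie in $[-1,1]$. From $1-\lambda^d\le d(1-\lambda)$ we get
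\begin{equation}\label{eq:dir}
0\le\langle X,X-\Phi X\rangle,\qquad\langle X,X-\Phi^dX\rangle\le d\,\langle X,X-\Phi X\rangle.
\end{equation}
By \eqref{eq:WR}, these expressions do not change when $X_\ell$ is replaced by $R_\ell X_\ell R_\ell$. So \eqref{eq:dir} holds for all Hermitian tuples.

Let $\kappa=\sum_\ell\kappa_\ell$. Then $\sum_s\langle\Pi_s,\Pi_s\rangle=m\|B\|_{\F}^2-\kappa$. By \eqref{eq:sym} and \eqref{eq:wt-a}, $\sum_s\langle\Pi_s,\Phi\Pi_s\rangle\ge m(\|B\|_{\F}^2-\varepsilon)$. Thus
$$
0\le\sum_s\langle\Pi_s,\Pi_s-\Phi\Pi_s\rangle\le m\varepsilon-\kappa,
$$
which is the first claim. As $\Phi^d$ maps $(I,\ldots,I)$ to $(R_1,\ldots,R_m)$,
$$
\sum_s\langle\Pi_s,\Phi^d\Pi_s^\perp\rangle=\kappa+\sum_s\langle\Pi_s,\Pi_s-\Phi^d\Pi_s\rangle\le\kappa+d(m\varepsilon-\kappa)\le dm\varepsilon.\qedhere
$$
\end{proof}

The second lemma labels each frame vector by a vote among the leaves of its tree.

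\begin{lemma}\label{lm:frame}
The frames of depth $d$ have labelings, depending on $P$, whose matrices $F_{\ell s}$ in \eqref{eq:Fs} satisfy
$$
\sum_\ell\alpha_\ell\le8dm\varepsilon+m\delta\|B\|_{\F}^2,\qquad\mbox{where}\quad
\alpha_\ell=\sum_s\tr\big(G_\ell\Pi_{\ell s}G_\ell(I-F_{\ell s})\big).
$$
\end{lemma}

\begin{proof}
Define $J_\ell^{(0)}=R_\ell$ and $J_\ell^{(h)}=W_\ell\bigotimes_{j\ne\ell}\overline{J_j^{(h-1)}}$. Then $J_\ell^{(h)}(J_\ell^{(h)})^{\HH}=R_\ell$. Fix $\ell$ and write $J=J_\ell^{(d)}$. Unrolling \eqref{eq:rec} gives a tree with leaves $p=1,\ldots,N$, where leaf $p$ has a mode $\ell(p)$. Because $d$ is even, the conjugations at the leaves cancel, and the frame vectors are
$$
x_\omega=Jz_\omega,\qquad z_\omega=z_1\otimes\cdots\otimes z_N,
$$
with $z_p$ ranging over the base frame of mode $\ell(p)$. The same induction, with \eqref{eq:WR}, gives
\begin{equation}\label{eq:leaves}
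(\Phi^d\Pi_s^\perp)_\ell=J\cA_sJ^{\HH},\qquad\cA_s:=\frac1N\sum_{p=1}^N\big(\Pi_{\ell(p)s}^\perp\big)^{[p]},
\end{equation}
where $[p]$ indicates action on the $p$th factor.

Consider the base frame \eqref{eq:base} of a mode of dimension $n'$, and a Hermitian $X=[x_{ij}]$ of order $n'$. Define $y(z;X)=n'x_{ii}$ on its vectors of the first kind, and $y(z;X)=\frac12n'|\Xi|\,\Re(\xi x_{ij})$ on those of the second kind. This is linear in $X$, and direct summation gives
$$
\sum_zy(z;X)\,zz^{\HH}=X,\qquad|y(z;X)|\le2n\|X\|_2.
$$
Label $\omega$ by an $s$ that maximizes $\sum_py(z_p;\Pi_{\ell(p)s})$.

Let $s'\ne s$, and take $X=\Pi_{js'}-\Pi_{js}$ in any mode $j$. Then $\|X\|_2\le1$ and $X\preceq2\Pi_{js}^\perp-I$. Put $\lambda=1/(16n^2)$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$
\sum_ze^{\lambda y(z;X)}zz^{\HH}\preceq(1+4n^2\lambda^2)I+\lambda X\preceq\exp\big((4n^2\lambda^2-\lambda)I+2\lambda\Pi_{js}^\perp\big).
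$$
Kronecker products preserve such inequalities between positive semidefinite matrices. If $\omega$ has label $s'$, then $\sum_py(z_p;\Pi_{\ell(p)s'}-\Pi_{\ell(p)s})\ge0$. Summing over the $t\le n$ values of $s'$, we find that
$$
\Gamma_s:=\sum_{\sigma(\omega)\ne s}z_\omega z_\omega^{\HH}\preceq n\exp\big(N(4n^2\lambda^2-\lambda)I+2\lambda N\cA_s\big).
$$
Also $0\preceq\Gamma_s\preceq I$.

Split any vector as $v=v_1+v_2$, where $v_1$ lies in the spectral subspace of $\cA_s$ for $[0,1/4]$ and $v_2$ in its orthogonal complement. By \eqref{eq:d},
$$
v_1^{\HH}\Gamma_sv_1\le ne^{-N/(64n^2)}\|v_1\|_2^2\le\tfrac\delta2\|v\|_2^2,\qquad
v_2^{\HH}\Gamma_sv_2\le\|v_2\|_2^2\le4v^{\HH}\cA_sv.
$$
Since $v^{\HH}\Gamma_sv\le2v_1^{\HH}\Gamma_sv_1+2v_2^{\HH}\Gamma_sv_2$, we get $\Gamma_s\preceq8\cA_s+\delta I$. By \eqref{eq:leaves},
$$
R_\ell-F_{\ell s}=J\Gamma_sJ^{\HH}\preceq8(\Phi^d\Pi_s^\perp)_\ell+\delta R_\ell.
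$$
Take the trace against $G_\ell\Pi_{\ell s}G_\ell\succeq0$, sum over $\ell$ and $s$, and use Lemma~\ref{lm:path}.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:main}}
\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $m\ge3$, let $U_1,\ldots,U_m$ be generated by Algorithm~\ref{alg:main}, and let $L$ be as in \eqref{eq:L}. For every pattern $\tau$ and every feasible $P$, chosen independently of the random draws, there is an admissible labeling $\sigma$, depending on the draws, such that the following statements hold.
\begin{enumerate}[{\rm (a)}]
\item $\bbE\,\err(P^\sigma)\le\bbE\,\cost(\sigma)\le cL\,\big(\err(P)+\delta\|B\|_{\F}^2\big)$.
\item With $Q_{\ell s}=P^\sigma_{\ell s}(P^\sigma_{\ell s})^{\HH}$,
$$
\bbE\sum_{\ell=1}^m\sum_{s=1}^t\big\|B\times_\ell(Q_{\ell s}-\Pi_{\ell s})\big\|_{\F}^2\le cL\,\big(\err(P)+\delta\|B\|_{\F}^2\big).
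$$
\end{enumerate}
Moreover, after $mn+r$ independent runs, the following holds with probability at least $1-2^{-r}$: for every pattern $\tau$, some run has an admissible labeling of cost at most $2cL(\err_\tau+\delta\|B\|_{\F}^2)$.
\end{theorem}

\begin{proof}
Label the frames by Lemma~\ref{lm:frame}, and label the columns $u_i$ of $U_\ell$ by Theorem~\ref{thm:round}. Let
$$
\Delta_\ell=\sum_iw_i\|\Pi_{\ell\sigma(i)}^\perp u_i\|_2^2.
$$
Theorem~\ref{thm:round}(b) and Lemmas~\ref{lm:path} and~\ref{lm:frame} give
\begin{equation}\label{eq:Delta}
\bbE\sum_\ell\Delta_\ell\le128H_n\big(9dm\varepsilon+m\delta\|B\|_{\F}^2\big).
\end{equation}

The groups need not yet have the prescribed sizes. We correct them in each mode $\ell$, in two steps.

First, suppose that the set $S$ of indices labeled $s\ge1$ has more than $k_{\ell s}$ elements. Keep $k_{\ell s}$ indices of largest weight, and relabel the others by $0$. The numbers $q_i=\|\Pi_{\ell s}u_i\|_2^2$ lie in $[0,1]$ and sum to at most $k_{\ell s}$. So $\sum_{i\in S}w_iq_i$ is at most the total weight kept, and the total weight removed is at most $\sum_{i\in S}w_i(1-q_i)$. Doing this for all $s\ge1$ increases the sum defining $\Delta_\ell$ by at most $\Delta_\ell$.

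Second, fill the groups that are too small with indices labeled $0$. There are enough of these, because $\sum_{s\ge1}k_{\ell s}\le n_\ell$. Relabeling such an index $i$ increases the sum by at most $w_i\|\Pi_{\ell0}u_i\|_2^2$. The total increase is at most $\tr(D\Pi_{\ell0})\le\varepsilon$, by Theorem~\ref{thm:round}(a) and \eqref{eq:wt-b}.

The resulting labeling $\sigma$ is admissible, and its sum is at most $2\Delta_\ell+\varepsilon$. Let $Q_{\ell0}=I-\sum_{s\ge1}Q_{\ell s}$. Since $G_\ell^2\preceq16D$,
\begin{align*}
\zeta_\ell:=\sum_s\|B\times_\ell(Q_{\ell s}-\Pi_{\ell s})\|_{\F}^2
&=\sum_s\|(Q_{\ell s}-\Pi_{\ell s})G_\ell\|_{\F}^2\\
&\le16\sum_iw_i\sum_s\|(Q_{\ell s}-\Pi_{\ell s})u_i\|_2^2\\
&=32\sum_iw_i\|\Pi_{\ell\sigma(i)}^\perp u_i\|_2^2\le64\Delta_\ell+32\varepsilon.
\end{align*}
With \eqref{eq:Delta} and $mdH_n=O(L)$, this proves item (b).

By the identity in \eqref{eq:wt-a}, applied to the $Q_{\ell s}$, the weight cut between modes $\ell$ and $\ell+1$ is
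$$
\tfrac12\sum_s\|B\times_\ell Q_{\ell s}-B\times_{\ell+1}Q_{\ell+1,s}\|_{\F}^2\le\tfrac32(\zeta_\ell+2\varepsilon+\zeta_{\ell+1}).
$$
Similarly $\pen(\sigma)=\|Q_{10}G_1\|_{\F}^2\le2\varepsilon+2\zeta_1$. Hence $\cost(\sigma)\le3m\varepsilon+4\sum_\ell\zeta_\ell$. Together with \eqref{eq:errcost}, this proves item (a).

For the last statement, take a global minimizer for each pattern. By Markov's inequality, one run fails for a given pattern with probability at most $1/2$. There are at most $2^{mn}$ patterns, so a union bound finishes the proof.
\end{proof}

\subsection*{Discussion}
The tuple $P$ in Theorem~\ref{thm:main} is arbitrary. It need not be stationary or unique, and its blocks may be ill-conditioned or further decomposable. Item (b) says that any given block structure with small error appears, approximately, as a grouping of coordinates.

The assumption $m\ge3$ is used only in \eqref{eq:d}, to make the tree branch. It is essential for item (b). If $B$ is the $n\times n$ identity matrix, every splitting of $\bbF^n$ into two orthogonal halves gives error $0$. However, the projector onto a uniformly random half has expected squared distance of order $n$ from the coordinate projectors of any fixed basis.

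The bound concerns $\err$ rather than $f$. It is informative when the optimal squared error is below about a fraction $1/L$ of $\|B\|_{\F}^2$. For $t=1$, the HOSVD has the better factor $m$.

\section{Partitioning and Hardness}\label{sec:part}
\subsection{Partitioning the Core}
We use two published results on a graph with vertex set $\cV$ and positive integer edge weights.

The first is due to R\"acke \cite{racke}; see also \cite{anfe}. For a connected graph, one can compute in polynomial time a probability distribution on polynomially many trees $T$, whose leaves are the elements of $\cV$. The weight of a tree edge is the weight of the graph cut that it induces. Each tree node is mapped to a vertex, each leaf to itself, and each tree edge to a path joining the images of its ends. The expected total weight routed through any graph edge is $O(\log|\cV|)$ times the weight of that edge.

Let $\cut_T(\sigma)$ be the least weight cut in $T$ by an extension of $\sigma$ to all nodes. Then, for every labeling $\sigma$,
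\begin{equation}\label{eq:racke}
\cut(\sigma)\le\cut_T(\sigma),\qquad\bbE_T\cut_T(\sigma)\le O(\log|\cV|)\cut(\sigma).
\end{equation}
The first inequality holds because the tree path between the ends of a cut graph edge contains a cut tree edge. For the second, label each node as its image; the path of a cut tree edge then contains a cut graph edge.

The second result is due to Makarychev and Makarychev \cite[Theorem~1.2]{mama}. Let $\mu_0,\ldots,\mu_t$ be nonnegative measures on $\cV$ and $c_0,\ldots,c_t>0$. Suppose that some labeling satisfies $\mu_s(\sigma^{-1}(s))\le c_s$ for all $s$. Then a randomized polynomial-time algorithm finds one that satisfies these constraints with $6c_s$ in place of $c_s$. Its expected cut is at most $O(\sqrt{\log|\cV|\log(t+1)})$ times the least cut under the original constraints.

\begin{theorem}\label{thm:alg}
Let $m\ge3$, let $\tau$ be any pattern, and let $b=\max_{\ell,s}k_{\ell s}$. In each of the following senses, a randomized algorithm computes a tuple $P$ with orthonormal columns such that
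\begin{equation}\label{eq:alg}
\bbE\,\err(P)\le O\big(L\log(mn)\big)\,\big(\err_\tau+\delta\|B\|_{\F}^2\big).
\end{equation}
\begin{enumerate}[{\rm (a)}]
\item $P$ is feasible for $\tau$, and the time is polynomial in $m$, the size of $B$, $\log(1/\delta)$, and $\min\{n^{mt},(mn)^{(b+1)^m}\}$.
\item Each $P_{\ell s}$ has at most $6mk_{\ell s}$ columns, possibly none, and the time is polynomial in $m$, the size of $B$, and $\log(1/\delta)$.
\end{enumerate}
In item {\rm (a)}, \eqref{eq:alg} also holds for every iterate of the NPDo iteration started from $P$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main}, and let $\sigma_*$ be an admissible labeling of least cost. By Theorem~\ref{thm:main}(a) and \eqref{eq:errcost}, it suffices to find $\sigma$ whose expected cost, given the core, is $O(\log(mn))(\cost(\sigma_*)+\delta\|B\|_{\F}^2)$. Round the weight of every pair of vertices, and every penalty, up to a positive multiple of $\delta\|B\|_{\F}^2/(mn)^2$. This changes each cost by at most $\delta\|B\|_{\F}^2$. After scaling, the graph is complete and has integer weights with $O(\log(mn/\delta))$ bits.

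For item (a), minimize $\cut_T+\pen$ over admissible labelings on each of R\"acke's trees, and keep the best labeling found. By \eqref{eq:racke}, it has the required cost. The minimization on a rooted tree is done by dynamic programming, merging one child at a time, in either of two ways.

In the first, the state of a subtree records the label of its root and the number of its leaves of each mode with each nonzero label. There are at most $(t+1)(n+1)^{mt}$ states.

In the second, note that deleting the cut edges splits $T$ into connected pieces of one label each. A piece is either discarded, or has a {\em type\/} in $\{0,\ldots,b\}^m$ that counts its leaves in each mode. The state records whether the piece containing the root is discarded and, if not, its current type. It also records the number of completed, undiscarded pieces of each nonzero type. There are $(mn)^{O((b+1)^m)}$ states. Another dynamic program, over the $t$ blocks, decides which vectors of counts can be packed exactly into $\tau$. Packing adjacent pieces into the same block can only lower the cost, so this also finds the minimum.

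For item (b), let $\mu_s$ give mass $1/k_{\ell s}$ to each vertex of mode $\ell$, and let $c_s=m$, for $s\ge1$. Let $\mu_0$ be the penalty. Try $c_0=2^j\delta\|B\|_{\F}^2$ for $0\le j\le\lceil\log(2/\delta)\rceil$. For one of these values,
$$
\pen(\sigma_*)\le c_0\le2\pen(\sigma_*)+\delta\|B\|_{\F}^2,
$$
so that $\sigma_*$ satisfies all constraints. The algorithm of \cite{mama} then returns a labeling with the asserted sizes, with penalty at most $6c_0$, and with expected cut $O(\log(mn))\cut(\sigma_*)$. Since the right value is unknown, run the algorithm $O(\log(2/\delta))$ times for each value, under a polynomial time limit. Keep the cheapest output with the asserted sizes, or the all-zero labeling if that is cheaper. By Markov's inequality, the required cost is attained except with probability $\delta$, and the cost never exceeds $2\|B\|_{\F}^2$.

The last statement holds because NPDo never decreases $f$ \cite[Theorem~4.1(a)]{lwy}.
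\end{proof}

\subsection{The Converse Reduction}
Let $A$ be the adjacency matrix of a simple graph on $\{1,\ldots,n\}$, and let $\cI$ be the $n\times n\times n$ diagonal tensor with unit diagonal. Put
\begin{equation}\label{eq:graphB}
B=\cI\times_1(8n^2I+A),\qquad\mbox{so that}\quad\|B\|_{\F}^2\le65n^5.
\end{equation}

\begin{theorem}\label{thm:hard}
Let $B$ be as in \eqref{eq:graphB}, and let $k_{1s}=k_{2s}=k_{3s}=k_s$ with $\sum_{s=1}^tk_s=n$.
\begin{enumerate}[{\rm (a)}]
\item A partition of the graph into parts of sizes $k_s$ that cuts $\gamma$ edges gives a feasible $P$ with $\err(P)=2\gamma$.
\item From any feasible $P$, one can compute in polynomial time a partition with these sizes that cuts at most $6\err(P)$ edges.
\end{enumerate}
Consequently, a factor $\rho$ for \ptbd\ with $m=3$ and $t=2$ gives a factor $12\rho$ for minimum bisection. For $m=3$ and unrestricted patterns, it is NP-hard to distinguish $\err_\tau=0$ from $\err_\tau\ge\|B\|_{\F}^2/(390n^5)$.
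\end{theorem}

\begin{proof}
For item (a), use coordinate vectors. The nonzero entries outside the blocks are the entries $b_{ijj}=1$ for which $\{i,j\}$ is a cut edge.

For item (b), let $\varepsilon=\err(P)$. If $\varepsilon\ge n^2$, any partition will do, so assume $\varepsilon<n^2$. Write $\Pi_s=\Pi_{1s}$. The part of $\cI$ outside the blocks of $P$ has norm at most
$$
\frac{\sqrt\varepsilon+\|A\|_{\F}}{8n^2}\le\eta:=\frac1{4n}.
$$
For $i\ne j$, the $(i,j,j)$ entry of $\cI\times_1\Pi_s-\cI\times_2\Pi_{2s}$ is $(\Pi_s)_{ij}$. So \eqref{eq:wt-a}, applied to $\cI$, gives $\sum_s\sum_{i\ne j}|(\Pi_s)_{ij}|^2\le2\eta^2$.

Put vertex $i$ in a part $s$ that maximizes $(\Pi_s)_{ii}$, and let $Q_s$ be the coordinate projector of part $s$. Since $\sum_s(\Pi_s)_{ii}=1$ and $\Pi_s^2=\Pi_s$,
\begin{align*}
\sum_s\|\Pi_s-Q_s\|_{\F}^2&=2\sum_i\big(1-\max_s(\Pi_s)_{ii}\big)\le2\sum_i\Big(1-\sum_s(\Pi_s)_{ii}^2\Big)\\
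&=2\sum_s\sum_{i\ne j}|(\Pi_s)_{ij}|^2\le4\eta^2<1.
\end{align*}
Hence $Q_s$ has rank $k_s$. Here $G_1=8n^2I+A$, so Lemma~\ref{lm:path} gives $\sum_s\|[A,\Pi_s]\|_{\F}^2=2\kappa_1\le6\varepsilon$. If the partition cuts $\gamma$ edges, then
$$
2\sqrt\gamma=\Big(\sum_s\|[A,Q_s]\|_{\F}^2\Big)^{1/2}\le\sqrt{6\varepsilon}+4\eta\|A\|_2\le\sqrt{6\varepsilon}+1.
$$
As $\gamma$ is a nonnegative integer, $\gamma\le6\varepsilon$.

The statement on bisection follows from items (a) and (b). For the last statement we follow \cite{anra}. Represent an instance of the strongly NP-complete problem 3-{\sc Partition} \cite{gajo} by disjoint paths whose numbers of vertices are the given integers, and let each $k_s$ be the target sum. A partition with no cut edge exists exactly when the instance is solvable. So $\err_\tau=0$ in that case, and $\err_\tau\ge1/6$ otherwise.
\end{proof}

\section{Conclusion}\label{sec:concl}
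For tensors with at least three modes, the continuous part of \ptbd\ can be solved without knowing the block pattern, up to a polylogarithmic factor in expectation and an exponentially small additive term. What remains is graph partitioning, and Theorem~\ref{thm:hard} shows that this part cannot be avoided. For fixed $m$, the result is a polynomial-time guarantee relative to the global minimum whenever the number or the size of the blocks is bounded, and for every pattern if the sizes may be enlarged by a constant factor.

The results are theoretical. The constants are large, the powers of $\log n$ are not claimed to be optimal, and we have carried out neither a rounding error analysis nor numerical experiments. It remains open whether the factor in Theorem~\ref{thm:main} can be made independent of $n$, and whether a single choice of bases can serve all patterns at once.

\end{document}
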